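# A Short Proof of Bisimulation Invariance for Noisy Robot Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstraction lets one reason about a robot with noisy sensors and actuators in a coarser model. Hofmann and Belle justified this for the logic $\mathcal{DSG}$ by showing that bisimilar high-level and low-level models agree, up to a refinement mapping, on all bounded formulas. These formulas may nest quantifiers, degrees of belief and Golog programs. We give a short, self-contained proof of their theorem in its original setting, where each epistemic state is a single distribution and programs have no concurrency. Belief is handled by one union bound, applied to a set and to its complement. Programs are treated as operators on sets, so that one induction covers the whole language. The proof needs neither definiteness of the bisimulation nor one of its seven defining conditions. The entailment theorems for sound and complete abstractions follow at once.

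## 1 Introduction

An *abstraction* replaces a problem by a less detailed one [9], and it is useful to the extent that answers carry back to the original. A programmer may tell a robot to go to a wall, although the robot does so through a loop of unreliable moves and measurements. Conclusions drawn from the one-step description should remain true of the loop, including conclusions about what the robot believes afterwards.

Hofmann and Belle [13] provide such a guarantee. They connect two action theories by a *refinement mapping* $m$ and define $m$-bisimulations between their models. Their main theorem says that a bounded formula $\alpha$ holds in a high-level state exactly when $m(\alpha)$ holds in a related low-level state. Their proof consists of successive inductions on static formulas, on programs (once in each direction), and on bounded formulas. Its most laborious step concerns belief. There, two inequalities are derived separately by partitioning sets of low-level states and matching the cells with high-level states. To keep the cells disjoint, the bisimulation is assumed to be *definite*: no low-level state has two high-level partners.

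In this paper, we observe that a cover can take the place of these partitions. A cover gives one inequality by the union bound, and the same inequality for the complements gives the other. No disjointness argument is needed, so definiteness can be dropped. Moreover, the argument concerns sets of states rather than formulas. If programs are also viewed as operators on sets, the separate inductions merge into one.

Section 3 recalls the logic. Section 4 states the invariance theorem and its consequences for sound and complete abstraction. We keep the conventions of [13]: epistemic states are singletons, observational indistinguishability is an equivalence relation, and programs have no concurrency. Section 5 concludes. The proofs follow the references and rely on no cited result.

## 2 Background and Related Work

*Reasoning about actions.* Golog [15] is a programming language built on the situation calculus. Bacchus, Halpern and Levesque [1] added noisy actions and degrees of belief to the calculus, and Belle and Lakemeyer [6] gave the modal formulation $\mathcal{DS}$. The logic $\mathcal{DSG}$ [13] combines $\mathcal{DS}$ with a transition semantics for Golog. That such a semantics agrees with the compositional one is known from De Giacomo, Lespérance and Levesque [8]. Our Lemma 1 verifies this for $\mathcal{DSG}$, in the form of the usual identities of dynamic logic [11].

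*Abstraction.* Banihashemi, De Giacomo and Lespérance [4] developed refinement mappings, $m$-bisimulations, and sound and complete abstractions for action theories without probabilities. Belle [5] studied abstraction of static probabilistic models. Hofmann and Belle [13] combine the two, and their framework also appears in Chapter 7 of Hofmann's thesis [12]. The framework below and the theorems for definite bisimulations are theirs. Our comparisons refer to the proofs in the extended version of [13]; we know of no simpler earlier proof. Like the second of their two inequalities, our argument for belief starts by finding a high-level partner for each low-level state of positive weight.

*Bisimulation invariance.* Our tools are familiar in modal logic. We take the notion of a coherent pair of sets from Hansen, Kupke and Pacuit [10]. The treatment of programs adapts the standard argument that regular program constructs are safe for bisimulation; see van Benthem [7] and, for epistemic updates, Baltag, Moss and Solecki [3]. The principle that a one-sided comparison of distributions of mass one forces equality also underlies the coincidence of simulation and bisimulation on Markov chains [2, 14]. Our contribution is to combine these ideas with a covering argument, which shortens the proof and removes two hypotheses.

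## 3 The Logic $\mathcal{DSG}$

We restate the definitions of [13] in terms of sets of states.

### 3.1 Syntax

Terms are built from variables and rigid function symbols. The ground terms form a countably infinite set $\mathcal R\supseteq\mathbb Q$. The fluent predicates include $\mathit{Poss}$ for executability, $l$ for likelihood, and $\mathit{oi}$ for indistinguishability of actions.

**Definition 1 (Formulas and Programs).** Let $\tau$ range over terms, $F$ over fluent predicates and $q$ over $\mathbb Q$. *Bounded formulas* $\alpha$ and *programs* $\delta$ are given by

$$
\begin{aligned}
\alpha &::= F(\vec\tau)\ \mid\ \tau_1=\tau_2\ \mid\ \neg\alpha\ \mid\ \alpha_1\wedge\alpha_2\ \mid\ \forall x.\alpha\ \mid\ \mathbf B(\alpha:q)\ \mid\ [\delta]\alpha,\\
\delta &::= \tau\ \mid\ \alpha?\ \mid\ \delta_1;\delta_2\ \mid\ (\delta_1|\delta_2)\ \mid\ \pi x.\delta\ \mid\ \delta^*,
\end{aligned}
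$$

where formulas in tests are *static*, i.e., contain no program.

The full logic also has an operator $\square$, which bounded formulas exclude. They may, however, contain unbounded iteration $\delta^*$. We abbreviate $\mathbf B(\alpha:1)$ by $\mathbf K\alpha$ and the test $(\forall x.\,x=x)?$ by $\mathit{nil}$. Substitution of $r\in\mathcal R$ for the free occurrences of $x$ is written $\alpha^x_r$ or $\delta^x_r$. An expression without free variables is *closed*.

### 3.2 Semantics

A *trace* is a finite sequence over $\mathcal R$. A *world* $w$ assigns a truth value $w[p,z]\in\{0,1\}$ to each ground atom $p$ and trace $z$. A *state* is a pair $s=(w,z)$. We write $\mathcal S$ for the set of states, $\overline X$ for $\mathcal S\setminus X$, and $s\cdot u$ for $(w,z\cdot u)$.

An action $a\in\mathcal R$ is *possible* in $(w,z)$ if $w[\mathit{Poss}(a),z]=1$. Its *likelihood* there is the rational $q\ge0$ with $w[l(a,q),z]=1$, which is required to exist and be unique. A state $(w,z)$ is *executable* if each action of $z$ is possible at the point where it occurs. The product of the successive likelihoods along $z$ is denoted by $l^*(w,z)$.

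**Definition 2 (Compatible States).** We write $(w,z)\approx(w',z')$ if $w$ and $w'$ agree on $\mathit{oi}$ at all traces, $z=\langle a_1,\dots,a_n\rangle$ and $z'=\langle a'_1,\dots,a'_n\rangle$ have the same length, and
$$w[\mathit{oi}(a_i,a_i'),\langle a_1,\dots,a_{i-1}\rangle]=1\qquad(1\le i\le n).$$
The set $C(s)$ of states *compatible* with $s$ consists of the executable states $s'\approx s$.

As in [13], where the definition of bisimulation takes quotients by $\approx$, this relation is an equivalence. This is automatic when each world interprets $\mathit{oi}$ by one equivalence relation on $\mathcal R$.

**Definition 3 (Degree of Belief).** A *distribution* $d$ maps worlds to nonnegative reals, and an *epistemic state* $e$ is a set of distributions. For $X\subseteq\mathcal S$, let
$$
\mu_d(X)=\sum_{(w,z)\in X}d(w)\,l^*(w,z),
\qquad
P^d_s(X)=\frac{\mu_d(X\cap C(s))}{\mu_d(C(s))}.
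$$
The quotient is *defined* if $0<\mu_d(C(s))<\infty$.

A sum of nonnegative numbers over an arbitrary index set means the supremum of its finite subsums. Thus $P_s^d(X)=q$ is what [13] writes as $\mathrm{Norm}(d,X\cap C(s),C(s),q)$. When defined, $P^d_s$ is a discrete probability measure on $\mathcal S$. It depends only on the $\approx$-class of $s$.

**Definition 4 (Program Traces).** Fix $e$. A *configuration* $\langle s,\delta\rangle$ consists of a state and a closed program. Transitions are generated by these rules:

- (T1) $\langle s,a\rangle\to\langle s\cdot a,\mathit{nil}\rangle$ if $a$ is possible in $s$.
- (T2) $\langle s,\delta_1;\delta_2\rangle\to\langle s',\gamma;\delta_2\rangle$ if $\langle s,\delta_1\rangle\to\langle s',\gamma\rangle$.
- (T3) $\langle s,\delta_1;\delta_2\rangle\to\langle s',\gamma\rangle$ if $\langle s,\delta_1\rangle$ is final and $\langle s,\delta_2\rangle\to\langle s',\gamma\rangle$.
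- (T4) $\langle s,\delta_1|\delta_2\rangle\to\langle s',\gamma\rangle$ if $\langle s,\delta_i\rangle\to\langle s',\gamma\rangle$ for some $i\in\{1,2\}$.
- (T5) $\langle s,\pi x.\delta\rangle\to\langle s',\gamma\rangle$ if $\langle s,\delta^x_r\rangle\to\langle s',\gamma\rangle$ for some $r\in\mathcal R$.
- (T6) $\langle s,\delta^*\rangle\to\langle s',\gamma;\delta^*\rangle$ if $\langle s,\delta\rangle\to\langle s',\gamma\rangle$.

In a state $s$, an action is never *final*, $\delta^*$ is always final, and $\alpha?$ is final iff $e,s\models\alpha$. A sequence is final iff both parts are, a branching iff some branch is, and $\pi x.\delta$ iff some $\delta^x_r$ is.

A *run* of $\delta$ from $s$ is a sequence of zero or more transitions from $\langle s,\delta\rangle$ to a final configuration $\langle s\cdot u,\gamma\rangle$. The set of traces $u$ of such runs is $\|\delta\|^s_e$. For $X\subseteq\mathcal S$, let
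$$[\delta]_eX=\{s\in\mathcal S : s\cdot u\in X\text{ for all }u\in\|\delta\|^s_e\}.$$

**Definition 5 (Truth).** For closed $\alpha$, we write $e,s\models\alpha$ if $s\in[\![\alpha]\!]_e$, where this set is defined as follows. A ground atom $p$ holds in $(w,z)$ iff $w[p,z]=1$. An equality holds iff its two terms are identical. Negation is complement, conjunction is intersection, and
$$
\begin{aligned}
[\![\forall x.\alpha]\!]_e&=\textstyle\bigcap_{r\in\mathcal R}[\![\alpha^x_r]\!]_e,\\
[\![\,[\delta]\alpha\,]\!]_e&=[\delta]_e[\![\alpha]\!]_e,\\
[\![\mathbf B(\alpha:q)]\!]_e&=\{s:\text{for all }d\in e,\ P^d_s\text{ is defined and }P^d_s([\![\alpha]\!]_e)=q\}.
\end{aligned}
$$

Since tests are static, Definitions 4 and 5 are not circular. The transition rules enter our argument only through the following identities.

**Lemma 1.** *For closed programs, every $X\subseteq\mathcal S$ and every $e$ (omitted from the notation):*
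$$
\begin{aligned}
[a]X&=\{s: a\text{ is not possible in }s,\text{ or }s\cdot a\in X\},\\
[\alpha?]X&=\overline{[\![\alpha]\!]}\cup X,\\
[\delta_1|\delta_2]X&=[\delta_1]X\cap[\delta_2]X,\\
[\pi x.\delta]X&=\textstyle\bigcap_{r\in\mathcal R}[\delta^x_r]X,\\
[\delta_1;\delta_2]X&=[\delta_1][\delta_2]X,\\
[\delta^*]X&=\textstyle\bigcap_{n\ge0}[\delta]^nX.
\end{aligned}
$$

### 3.3 Basic Action Theories

A *basic action theory* (BAT) $\Sigma$ consists of axioms for the initial situation, for action preconditions, and for the successor state of each fluent. The form of these axioms plays no role below. A *model* $(e,w)$ satisfies a closed formula if that formula holds under $e$ in $(w,\langle\rangle)$. The models of interest are those of $\mathbf K\Sigma\wedge\Sigma$, in which the theory is both believed and true. We write $\mathbf K\Sigma\wedge\Sigma\models\alpha$ if all of them satisfy $\alpha$.

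## 4 Abstraction

Let $\Sigma_h$ be a high-level BAT and $\Sigma_l$ a low-level BAT. Following [13], all epistemic states are from now on singletons, $e_h=\{d_h\}$ and $e_l=\{d_l\}$. We use $s$ for high-level states and $t$ for low-level states, and we shorten the indices $e_h,d_h$ to $h$ and $e_l,d_l$ to $l$.

**Definition 6 (Refinement Mapping).** A *refinement mapping* $m$ assigns a low-level program $m(A(\vec x))$ to each action $A(\vec x)$ of $\Sigma_h$, and a static low-level formula $m(F(\vec x))$ to each fluent $F(\vec x)$ of $\Sigma_h$. Their free variables are among $\vec x$.

A formula or program is *high-level* if all its actions and fluent atoms are instances of those mapped by $m$. We extend $m$ to such expressions by replacing each action and fluent atom, renaming bound variables to avoid capture. Hence $m$ fixes equalities and commutes with all constructors and with substitution of ground terms.

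For a relation $B\subseteq\mathcal S\times\mathcal S$, let $B(s)=\{t:(s,t)\in B\}$.

**Definition 7 (Bisimulation).** The relation $B$ is an *$m$-bisimulation* for $e_h$ and $e_l$ if every $(s,t)\in B$ satisfies:

1. For each ground high-level atom $p$, we have $e_h,s\models p$ iff $e_l,t\models m(p)$.
2. $P^h_s$ and $P^l_t$ are defined, and $P^h_s(\{s\})=P^l_t(B(s))$.
3. Both $s$ and $t$ are executable.
4. If a ground high-level action $a$ is possible in $s$, then $(s\cdot a,t\cdot u)\in B$ for some $u\in\|m(a)\|^t_l$.
5. If $a$ is a ground high-level action and $u\in\|m(a)\|^t_l$, then $a$ is possible in $s$ and $(s\cdot a,t\cdot u)\in B$.
6. For each $s'=(w',z')\in C(s)$ with $d_h(w')>0$, there is $t'\approx t$ with $(s',t')\in B$.
7. For each $t'=(w',z')\in C(t)$ with $d_l(w')>0$, there is $s'\approx s$ with $(s',t')\in B$.

It is *definite* if the sets $B(s)$ are pairwise disjoint. We write $(e_h,w_h)\sim_m(e_l,w_l)$ if a definite $m$-bisimulation relates $(w_h,\langle\rangle)$ to $(w_l,\langle\rangle)$.

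These are the seven conditions of [13], in the same order. There, condition 2 is called *epistemic isomorphism* and equates the normalized weight of $s$ with that of each $\approx$-class of $B(s)$. By condition 3, the class of $t$ in $B(s)$ is $B(s)\cap C(t)$, whose normalized weight is $P^l_t(B(s))$. So the two formulations agree.

**Definition 8 (Coherence [10]).** Given $B$, a pair $(X,Y)$ of sets of states is *coherent* if
$$s\in X\iff t\in Y\qquad\text{for all }(s,t)\in B.$$

Coherent pairs are closed under complements, arbitrary intersections and arbitrary unions, all taken componentwise. Our goal is to show that the truth sets of $\alpha$ and $m(\alpha)$ form a coherent pair. The next lemma contains all the probabilistic reasoning.

**Lemma 2.** *Let $B$ satisfy conditions 2 and 7, and let $(X,Y)$ be coherent. Then $P^h_s(X)=P^l_t(Y)$ for all $(s,t)\in B$.*

*Proof idea.* Up to a null set, $Y$ is covered by sets $B(s')$ with $s'\in X$, each of which has the same probability as $s'$. So $P^l_t(Y)\le P^h_s(X)$. The same holds for the complements.

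This leads to the main theorem.

**Theorem 3.** *Let $e_h$ and $e_l$ be singleton epistemic states, and let $B$ be an $m$-bisimulation for them, definite or not. For every closed bounded high-level formula $\alpha$ and every $(s,t)\in B$,*
$$e_h,s\models\alpha\quad\text{iff}\quad e_l,t\models m(\alpha).$$
*This remains true if condition 6 is omitted.*

*Proof idea.* Formulas yield coherent pairs, and programs preserve them. Condition 1 handles atoms, conditions 4 and 5 handle actions, and Lemma 2 handles belief. By Lemma 1, everything else is built from Boolean operations and composition.

For definite $B$, this is the theorem of Hofmann and Belle on bounded formulas. Their theorem on static formulas and their corollary on formulas $[\delta]\beta$ are special cases.

Dropping definiteness admits more pairs of models. For example, let exactly two actions $a,b$ always be possible in $w_h$, let exactly one action $c$ always be possible in $w_l$, and set $m(a)=m(b)=c$. In both worlds, let all likelihoods be $1$ and let $\mathit{oi}$ be equality. Use no further fluents, and map $\mathit{Poss}$, $l$ and $\mathit{oi}$ to the equality formulas that define them in $w_h$. Concentrate $d_h$ on $w_h$ and $d_l$ on $w_l$. Relating $(w_h,z)$ to $(w_l,c^n)$ for all $n\ge0$ and $z\in\{a,b\}^n$ gives an $m$-bisimulation. No definite one relates the initial states, because condition 5 would relate both $\langle a\rangle$ and $\langle b\rangle$ to $\langle c\rangle$.

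### 4.1 Sound and Complete Abstraction

We now pass from models to theories.

**Definition 9 (Sound and Complete Abstraction).** Let $\mathcal M_h$ and $\mathcal M_l$ be the classes of models of $\mathbf K\Sigma_h\wedge\Sigma_h$ and of $\mathbf K\Sigma_l\wedge\Sigma_l$. Relative to $m$, the theory $\Sigma_h$ is

- a *sound abstraction* of $\Sigma_l$ if each $M_l\in\mathcal M_l$ has some $M_h\in\mathcal M_h$ with $M_h\sim_mM_l$;
- a *complete abstraction* of $\Sigma_l$ if each $M_h\in\mathcal M_h$ has some $M_l\in\mathcal M_l$ with $M_h\sim_mM_l$.

**Theorem 4.** *Let $\alpha$ be a closed bounded high-level formula, and let entailment range over models with singleton epistemic states.*

1. *If $\Sigma_h$ is a sound abstraction of $\Sigma_l$ relative to $m$, then $\mathbf K\Sigma_h\wedge\Sigma_h\models\alpha$ implies $\mathbf K\Sigma_l\wedge\Sigma_l\models m(\alpha)$.*
2. *If it is a complete abstraction, then the converse implication holds.*

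*For a sound and complete abstraction, the two entailments are therefore equivalent. These statements remain true if definiteness and condition 6 are dropped from the definition of $\sim_m$.*

## 5 Conclusion

We have proved that $m$-bisimulations preserve the bounded formulas of $\mathcal{DSG}$, for singleton epistemic states and programs without concurrency, as in [13]. Beyond the standard program identities, the proof consists of one union bound and one induction. It uses no partitions of states, no preliminary theorem for static formulas, and no lemma matching the traces of compound programs across the two levels.

The proof also leaves less to check in applications. To transfer conclusions between two particular theories, such as those in the robot example of [13], one must still construct bisimulations, a separate task that we have not addressed. One need not show that they are definite or that they satisfy condition 6.

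## Proofs

**Proof of Lemma 1.** We describe the runs of each program, identifying a run with the sequence of states it visits. Each identity then follows from the definition of $[\delta]X$.

- *Actions and tests.* An action $a$ has the single run from $s$ to $s\cdot a$ if it is possible, and no run otherwise. A test has only the empty run if it holds, and no run otherwise.

- *Branching and pick.* The first transitions of $\delta_1|\delta_2$ are those of its branches, and it is final iff some branch is. So its runs are those of its branches. The same holds for $\pi x.\delta$, with the instances $\delta^x_r$ as branches.

- *Sequence.* A run of $\delta_1;\delta_2$ first follows zero or more transitions of $\delta_1$ by (T2), reaching some $\langle s',\gamma;\delta_2\rangle$. It then either stops or continues by (T3). This completes a run exactly when $\langle s',\gamma\rangle$ is final and the remainder is a run of $\delta_2$ from $s'$, empty in the first case and nonempty in the second. So the runs of $\delta_1;\delta_2$ are the runs of $\delta_1$ followed by runs of $\delta_2$.

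- *Iteration.* The empty run is a run of $\delta^*$. By (T6) and the previous case, its nonempty runs are the nonempty runs of $\delta$ followed by runs of $\delta^*$. By induction on length, its runs are the concatenations of finitely many nonempty runs of $\delta$. Allowing empty runs among them changes nothing. ∎

**Proof of Lemma 2.** Fix $(s,t)\in B$. By condition 2, both $P^h_s$ and $P^l_t$ are defined. Let
$$I=\{s'\approx s:\ (s',t')\in B\text{ for some }t'\in Y\text{ with }t'\approx t\}.$$
Coherence gives $I\subseteq X$. For $s'\in I$ with witness $t'$, we have $P^h_{s'}=P^h_s$ and $P^l_{t'}=P^l_t$, so condition 2 at $(s',t')$ reads $P^l_t(B(s'))=P^h_s(\{s'\})$.

Any $t'\in Y$ with $P^l_t(\{t'\})>0$ lies in $C(t)$ and has a world of positive weight. By condition 7, it lies in $B(s')$ for some $s'\in I$. The union bound now gives
$$
P^l_t(Y)\ \le\ \sum_{s'\in I}P^l_t(B(s'))\ =\ \sum_{s'\in I}P^h_s(\{s'\})\ \le\ P^h_s(X).
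$$
The pair $(\overline X,\overline Y)$ is also coherent, so the same inequality gives $1-P^l_t(Y)\le1-P^h_s(X)$. Hence $P^l_t(Y)=P^h_s(X)$. ∎

**Proof of Theorem 3.** We prove two claims together, for closed bounded high-level formulas $\alpha$ and closed high-level programs $\delta$:

- **(F)** The pair $([\![\alpha]\!]_h,\ [\![m(\alpha)]\!]_l)$ is coherent.
- **(P)** If $(X,Y)$ is coherent, then so is $([\delta]_hX,\ [m(\delta)]_lY)$.

Claim (F) is the theorem. We use induction on the size of the syntax tree, with atoms, equalities and actions as leaves. Substituting a ground term does not change this size. Recall that $m$ commutes with such substitutions and with all constructors.

*Formulas.*

- For an atom, (F) is condition 1. An equality is unchanged by $m$ and has the same truth value in all states.
- Negation, conjunction and $\forall$ take complements or intersections of pairs that are coherent by induction.
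- For $\mathbf B(\beta:q)$, apply Lemma 2 to the coherent pair given by (F) for $\beta$. At related states, both degrees of belief are defined and they are equal.
- For $[\delta]\beta$, apply (P) for $\delta$ to the coherent pair given by (F) for $\beta$.

*Programs.* Let $(X,Y)$ be coherent. We use Lemma 1 on both levels.

- For an action $a$, let $(s,t)\in B$. Suppose $s\in[a]_hX$ and let $u\in\|m(a)\|^t_l$. By condition 5, $a$ is possible in $s$ and $(s\cdot a,t\cdot u)\in B$. So $s\cdot a\in X$, and hence $t\cdot u\in Y$. Thus $t\in[m(a)]_lY$.

  Conversely, suppose $t\in[m(a)]_lY$ and $a$ is possible in $s$. Condition 4 gives $u\in\|m(a)\|^t_l$ with $(s\cdot a,t\cdot u)\in B$. So $t\cdot u\in Y$, and hence $s\cdot a\in X$. Thus $s\in[a]_hX$.
- For $\beta?$, the pair in (P) is the union of $(X,Y)$ with the complement of the coherent pair given by (F) for $\beta$.
- For $\delta_1|\delta_2$ and $\pi x.\delta$, the pair in (P) is an intersection of pairs that are coherent by induction.
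- For $\delta_1;\delta_2$, apply (P) for $\delta_2$ and then (P) for $\delta_1$.
- For $\delta^*$, applying (P) for $\delta$ a total of $n$ times shows that $([\delta]_h^nX,\ [m(\delta)]_l^nY)$ is coherent. Intersect over all $n\ge0$.

Neither definiteness nor condition 6 has been used. ∎

**Proof of Theorem 4.** By Theorem 3 at the initial states, $M_h\sim_mM_l$ implies that $M_h\models\alpha$ iff $M_l\models m(\alpha)$. This holds with or without definiteness and condition 6.

If the abstraction is sound and all of $\mathcal M_h$ satisfies $\alpha$, then every $M_l\in\mathcal M_l$ has a partner satisfying $\alpha$, and so satisfies $m(\alpha)$. If it is complete and all of $\mathcal M_l$ satisfies $m(\alpha)$, then every $M_h\in\mathcal M_h$ has a partner satisfying $m(\alpha)$, and so satisfies $\alpha$. ∎
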